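# Two Frames or Many Passes: Lower Bounds for Offline Action-Free Learning of Ex-BMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Videos of an agent mix its controllable state with temporally correlated noise, and they usually lack action labels. In the Exogenous Block MDP (Ex-BMDP) model, the CRAFT algorithm of Levine, Stone and Zhang recovers the controllable state from polynomially many videos of two agents with different policies. It trains on pairs of consecutive frames, which requires a joint search over two encoder classes. A cheaper approach trains on one frame at a time and uses earlier encoders to label the data. Whether the errors of this recursion really compound was left open. We show that they do, whatever losses and however much computation are used. Under all of CRAFT's assumptions, every black-box learner that trains on one frame at a time and makes $K$ passes over a horizon $H$ needs $2^{\Omega(\sqrt{H/K})}$ trajectories. Polynomial sample complexity therefore takes $\Omega(H/\log^2H)$ passes, whereas one pass suffices with two frames. For the specific recursion discussed by Levine et al., we prove a $2^{\Omega(H)}$ lower bound with two states and two actions.

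## 1 Introduction

An encoder intended for control should keep the part of an observation that the agent can influence and discard the rest. The Ex-BMDP model (Efroni et al., 2022) makes this goal precise. Without action labels, the goal is out of reach in general (Misra et al., 2024). Levine et al. (2025) showed that it can be met when the videos come from two agents who behave differently at every latent state.

Their paper considers two algorithms. The first, *Recursive DRAFT*, groups trajectories by their estimated state at time $h$. Within each group, it trains a classifier to recognize the agent from frame $h+1$. The second, *CRAFT*, fits the agents' log-odds on the pair of frames $(h,h+1)$. Only CRAFT comes with a guarantee, and its oracle is more demanding: it optimizes over two encoders and a discretized table together. Levine et al. list this oracle as a limitation. They also explain why errors might multiply in Recursive DRAFT, but explicitly stop short of claiming an exponential lower bound.

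We prove that lower bound, and then ask whether a better recursion could replace CRAFT's oracle. One might try robust losses, soft labels, ensembles, or repeatedly refitting each encoder given its neighbors. Our main result covers all of these at once.

We allow a learner to run any computation on the frames of a single timestep, and to remember far more than the predictions of every encoder it trains. If it sweeps over the horizon $K$ times, it needs $2^{\Omega(\sqrt{H/K})}$ trajectories on instances that CRAFT solves with $\mathrm{poly}(H)$. For $K=1$, the instances have at most 17 latent states per timestep. The bound uses no complexity assumption, and it holds even if the learner knows the latent dynamics and both policies. To our knowledge, it is the first superpolynomial lower bound for a class of learners under CRAFT's assumptions.

## 2 Background

### 2.1 General Notation

We write $[m]=\{1,\dots,m\}$ and $v_{1:t}=(v_1,\dots,v_t)$. Total variation distance is denoted by $\mathrm{TV}$. Implicit constants are absolute unless stated otherwise.

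### 2.2 Ex-BMDP Framework

An episode has $H$ steps. The controllable state $s_h$ takes at most $N_s$ values at each step. It starts at a fixed value and moves deterministically under the agent's actions. The exogenous state $e_h$ is a Markov chain that actions do not affect. The observation, or *frame*, is $x_h\sim\mathcal Q_h(s_h,e_h)$, and it determines both $s_h$ and $e_h$.

An encoder $\phi$, with outputs in $[N_s]$, has *accuracy $p$* at step $h$ if some relabeling $\sigma$ satisfies
$$\Pr\big(\sigma(\phi(x_h))=s\mid s_h=s\big)\ge p\quad\text{for every state }s.$$

### 2.3 Action-Free, Offline Setting

Agents $A$ and $B$ each supply $n$ observation sequences. We record the agent as $y=+1$ or $y=-1$, respectively. In all our instances the episodes are independent, and both policies are Markov and depend only on $s_h$.

### 2.4 Technical Assumptions: Coverage, Policy Diversity, and Realizability

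Let $n_A(s,s')$ and $n_B(s,s')$ count the uses of a latent transition at a given step. Levine et al. require every possible transition to satisfy
$$n_A+n_B\ge 2n\nu,\qquad \min(n_A,n_B)\ge\eta\,(n_A+n_B),\tag{1}$$
and any two distinct successors $s',s''$ of a state $s$ to satisfy
$$\left|\ln\frac{n_A(s,s')}{n_B(s,s')}-\ln\frac{n_A(s,s'')}{n_B(s,s'')}\right|\ge\alpha.\tag{2}$$

The learner has encoder classes $\Phi_h$ that contain the true encoder and its relabelings. It also has classes $\mathcal G_h$, of no greater size, that contain a perfect classifier for each pair of states. Let $|\Phi|=\max_h|\Phi_h|$.

Under these conditions, Theorem 3.1 of Levine et al. (2025) says that CRAFT reaches accuracy $1-\epsilon_0$ at every step, with probability $1-\delta_0$, once
$$n\ge\mathrm{poly}\big(H,N_s,\ln(|\Phi|/\delta_0),1/\nu,1/\eta,1/\alpha,1/\epsilon_0\big).$$
We use this result only for comparison.

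### 2.5 Single-Frame Learners

A **$K$-pass single-frame learner** makes $2K-1$ sweeps over the timesteps. Odd sweeps visit $1,\dots,H$, and even sweeps visit $H,\dots,1$.

On a visit to step $h$, the learner sees the $h$-th frame and the agent label of every trajectory, together with a transcript of its earlier visits. It performs an arbitrary randomized computation and appends $2^H$ bits to the transcript, padding if necessary. On its last visit it outputs an arbitrary encoder for step $H$.

The transcript has room for the predictions, on all trajectories, of exponentially many trained models. The definition therefore covers black-box algorithms that train and evaluate encoders on one timestep's data at a time and return to an earlier timestep fewer than $K$ times. Their losses, sample weights and pseudo-labels may depend on all earlier results. CRAFT would be a one-pass learner if a visit showed two consecutive frames.

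## 3 Method

We begin with an example that defeats Recursive DRAFT, and then describe what is needed to defeat every single-frame learner.

### 3.1 Intuition: Two-State, Binary Action Case

Within each group of trajectories, Recursive DRAFT picks the encoder in $\Phi_{h+1}$ with the smallest class-balanced 0–1 loss for predicting the agent. This splits the group into two pieces. Pieces that represent the same state are then merged. We grant the algorithm an ideal merging step, which joins pieces that have the same most likely latent state.

Let $s_{h+1}=s_ha_h$, where $a_h\in\{\pm1\}$ has mean $y/2$. Let the noise be a fixed number $e\in[0,1]$. Suppose the encoder at step $h$ is wrong exactly when $e\le\beta$. On those trajectories, the next classification problem rewards the wrong answer. An encoder that is wrong exactly when $e\le\frac32\beta$ therefore beats the true one: it gains on a set of measure $\beta$ and loses on a set of measure $\beta/2$. Sampling noise can start this process at $\beta\approx1/n$.

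**Theorem 3.1.** *There are constants $c,C>0$ such that, whenever $H\ge C$ and $C\ln H\le n\le c(3/2)^H$, some Ex-BMDP with two latent states, two actions and $|\Phi|\le4$ has the following property. With probability at least $c$, the datasets satisfy (1) and (2) with absolute constants $\nu,\eta,\alpha$, and yet Recursive DRAFT's final encoder errs with probability $1/4$ on each state.*

#### 3.1.1 The example does not extend to other learners

A different learner could evaluate all four encoders, store their predictions, and compare adjacent timesteps. To prevent this, we must hide the true encoder among many decoys.

We generate each frame from an imperfect summary $v_h$ of the state, called its *display*. Each decoy outputs an independent sample from the law of $s_h$ given $v_h$. The true encoder then looks like one more decoy, provided that
$$\Pr(s_h\mid y,v_{1:h})\approx\Pr(s_h\mid v_h),\tag{3}$$
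with error much smaller than $1/n$.

Policy diversity works against (3). If the previous state is known, then (2) makes $y$ informative about the current state. Since the initial state is known, the early displays must be nearly perfect. We need their tiny uncertainty to grow to a constant without a noticeable violation of (3).

### 3.2 High-Level Description of the Construction

The full construction is in Appendix A.

**Two lanes.** The latent process has a *reserve* lane and a *working* lane, each with eight states. Trajectories leak from the reserve lane into the working lane, and from both into a sink. Initially the display reveals the state. Our aim is for working trajectories to be displayed as if they had stayed in reserve, with their true states scrambled.

**Repairing the evidence of a lane change.** Condition (2) forces a lane change to have unusual log-odds, which would expose the disguise. We make its signal too strong by a relative amount of order $f$, for a small parameter $f$. We then cancel the excess by mixing in an $f$-fraction of trajectories that are already disguised. A small disguised population can thus cover for a larger new one.

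**Changing colors.** A new disguise cannot begin abruptly, because the learner remembers the earlier displays. We give the new population a fresh color, which the reserve lane gradually adopts. If the odds of adoption grow geometrically at the right rate, the two lanes have nearly the same color histories. A phase of $\Theta(T)$ steps leaves an error of $2^{-\Omega(T)}$. Each phase enlarges the disguised population by a constant factor, so $\Theta(T)$ phases take it from $2^{-\Omega(T)}$ to the whole working lane. The resulting *block* has length $\Theta(T^2)$, which explains the square root in the bound.

**Many passes.** We concatenate $K$ blocks. The policies at the entrance of a block depend on a bit that is hidden at the end of the preceding block. We also arrange the decoys in a tree, so that the displays of later blocks are themselves hidden among decoys. Each pass then advances by at most one block.

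### 3.3 Guarantees

Both theorems are proved in Appendix B.

**Theorem 3.2.** *There is a constant $C$ with the following property. Let $K\ge1$ and $T\ge C\ln(2K)$ be integers, and put*
$$H=1+3KT(T+2),\qquad N=\lceil2^{T/4}\rceil.$$
*There is a family of Ex-BMDPs with horizon $H$, $N_s=K+16$ and 17 actions. Its members share their latent dynamics, their two policies, and realizable classes with $\ln|\Phi|\le H^2$. Moreover:*

1. *For every member and every $n\ge H^6$, with probability at least $0.99$ the datasets satisfy (1) and (2) with $\nu=H^{-3}$, $\eta=1/4$ and $\alpha=H^{-2}$.*
2. *For every $n\le N$ and every $K$-pass single-frame learner, there is a member on which the learner's encoder has accuracy $1/2$ with probability at most $0.01$.*

CRAFT learns every member from $\mathrm{poly}(H)$ trajectories, whereas $N=2^{\Omega(\sqrt{H/K})}$. For any fixed exponent $a$, taking $T$ to be a sufficiently large multiple of $\ln(2K)$ gives $N>H^a$. A single-frame learner with a polynomial guarantee must therefore make $\Omega(H/\log^2H)$ passes, where the constant depends on the polynomial.

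## 4 Related Works

**Action-free representation learning.** Our setting and question come from Levine et al. (2025). They show that one DRAFT step can amplify corruption that is inserted into its input. Theorem 3.1 develops this observation into a failure on clean data over the whole horizon. They also note that action labels remove the difficulty, since error-free training sets can then be rebuilt at each step. The hardness result of Misra et al. (2024) concerns data without the two-agent assumption. Rudolph et al. (2026) give a practical successor to CRAFT that also trains on pairs of observations, without a sample-complexity guarantee. Schur (2026) studies identifiability of latent actions from diverse demonstrators.

**Oracles for rich-observation RL.** The closest separation is due to Golowich et al. (2024). Under a cryptographic assumption, they show that regression on single observations does not suffice for reward-free exploration in Block MDPs, although it does suffice for deterministic dynamics. Rohatgi and Foster (2025) show that, under a regularity condition, regression on two observations is necessary and sufficient for that task. Our separation is unconditional, allows arbitrary single-frame losses, and holds with deterministic dynamics and full coverage. Unlike that of Golowich et al., it restricts the number of passes. Rohatgi et al. (2025) prove a linear-in-$H$ barrier for layerwise imitation learning under misspecification. Our instances are realizable.

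**Proof techniques.** Hiding an informative coordinate among decoys is a standard information-complexity idea (Bar-Yossef et al., 2004), used for learning problems by Shamir (2014) and Dagan and Shamir (2018). Our tree argument adapts round elimination (Miltersen et al., 1998). The exact form of (3) is the filtering property found in Rogers and Pitman (1981). The new ingredient is a process that satisfies both (2) and (3) while its uncertainty grows from negligible to constant.

## 5 Discussion and Limitations

Theorem 3.2 does not cover learners with an unlimited number of passes. We do not know whether such learners can be efficient. We also have no matching upper bound for one pass, so the exponent $\sqrt H$ may not be optimal.

The lower bound concerns black-box access to the encoder classes. A particular class may have structure that makes two-frame optimization easy. The frames in our construction are very long, but this is inessential: Remark B.7 gives a version in which they are short and the learner holds the entire raw dataset.

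Finally, the two theorems have different strengths. Theorem 3.1 has constant coverage and diversity, but treats one algorithm and gives only a small constant probability of failure. Theorem 3.2 treats all $K$-pass learners and gives failure probability $0.99$, with inverse-polynomial coverage and diversity.

## References

- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.
- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*, 2022.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
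- A. Levine, P. Stone, A. Zhang. Offline action-free learning of Ex-BMDPs by comparing diverse datasets. arXiv:2503.21018, 2025.
- P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
- D. Misra, A. Saran, T. Xie, A. Lamb, J. Langford. Towards principled representation learning from videos for reinforcement learning. *ICLR*, 2024.
- L. C. G. Rogers, J. W. Pitman. Markov functions. *Annals of Probability*, 1981.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
- D. Rohatgi, D. J. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.
- M. Rudolph, R. Patel, A. Levine, P. Stone, A. Zhang. Control-centric representation learning using action-free datasets with distinct policies. arXiv:2612.09957, 2026.
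- F. Schur. Identifying latent actions and dynamics from offline data via demonstrator diversity. arXiv:2603.17577, 2026.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

## A Construction

Set
$$L=3T(T+2),\quad \gamma=\frac1{8H},\quad f=\frac1{24T},\quad \epsilon=\frac{3f}4,\quad \rho=\frac34(1-f),\quad M=2^{2H}.$$
We take the constant in Theorem 3.2 large enough that $T$ is large and $H\le2^{T/100}$. After the initial step, time is divided into $K$ blocks of length $L$. Within a fixed block, subscripts $t\in[L]$ denote local time.

### A.1 Latent Dynamics and Policies

A *cell* is a vector $u=(u_1,u_2,u_3)\in\{\pm1\}^3$. The states are the reserve states $(\mathsf R,u)$, the working states $(\mathsf W,u)$, and absorbing sinks $\bot_1,\dots,\bot_K$. At each step we keep only the reachable states. Define
$$\psi(u)=\frac{u_3(5+2u_1+u_2)}8,\qquad g(u,u')=\gamma\big(u_1+\epsilon u_2\psi(u')\big),$$
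$$q(u,u')=\frac{1+y\,g(u,u')}8,\qquad q^+(u,u')=\frac{1+(1+3f)\,y\,g(u,u')}8.$$
The function $\psi$ is odd in $u_3$ and takes the eight values $\pm\frac14,\pm\frac12,\pm\frac34,\pm1$. Both $q$ and $q^+$ sum to one over their *first* argument.

Define lane weights by
$$w_t=\frac1H+\Big(\frac34\Big)^{L-t},\qquad r_L=\frac1H,\qquad r_t=r_{t+1}+\frac{w_{t+1}}4.$$
Then $\frac34w_{t+1}\le w_t$, and
$$\kappa:=r_1+w_1=1+\frac{2+(L-1)/4}H\le1+\frac LH.$$

At time $t<L$ of block $k$, agent $y$ moves as follows.

| Transition | Probability |
|---|---|
| $(\mathsf R,u)\to(\mathsf R,u')$ | $(1-\frac1H)\frac{r_{t+1}}{r_t}\,q(u,u')$ |
| $(\mathsf R,u)\to(\mathsf W,u')$ | $(1-\frac1H)\frac{w_{t+1}}{4r_t}\,q^+(u,u')$ |
| $(\mathsf W,u)\to(\mathsf W,u')$ | $(1-\frac1H)\frac{3w_{t+1}}{4w_t}\,q(u,u')$ |

The remaining probability goes to $\bot_k$. It has the form $p_0-y\gamma u_1p_1$ with $p_0\ge1/H$ and $0<p_1\le2$, so it is positive.

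At time $L$ of a block $k<K$, reserve states move to $\bot_k$. The state $(\mathsf W,u)$ enters the next block at $(\mathsf R,u')$ or $(\mathsf W,u')$, with respective probabilities
$$\frac{r_1}{8\kappa}\big(1+y\gamma u_3\psi(u')\big),\qquad \frac{w_1}{8\kappa}\big(1+5y\gamma u_3\psi(u')\big).\tag{4}$$
The initial state enters the first block by (4), with $u_3=1$.

Every state has at most 17 successors. We assign one action to each successor, and let any spare actions duplicate an existing one. The dynamics are then deterministic, and the probabilities above are the two policies.

### A.2 Displays

Each block consists of $T+2$ *phases* of length $3T$. Its noise consists of colors and modes. These are independent of each other, of the other blocks, and of the agent and latent path.

**Colors.** Within a phase, $c_t\in\{0,1\}$ is nondecreasing. At the $j$-th step of the phase, it equals 1 with probability
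$$b_j=\frac1{1+\rho^{\,j-2T}}.$$
Different phases are independent. The colors form a Markov chain, and
$$b_T\le\rho^T,\qquad 1-b_{3T}\le\rho^T,\qquad \frac{b_{j-1}}{b_j}=\rho+(1-\rho)b_{j-1}.\tag{5}$$

**Modes.** The modes are $\mathsf O$ (open), $\mathsf N$ (new), $\mathsf C$ (copy), $\mathsf F$ (flip) and $\mathsf E_\pm$ (erase). We generate them backward in time, as a Markov chain started at $m_L=\mathsf E_+$. The table gives the law of $m_{t-1}$ given $m_t$.

| $m_t$ | $\mathsf O$ | $\mathsf N$ | $\mathsf C$ | $\mathsf F$ | $\mathsf E_+$ | $\mathsf E_-$ |
|---|---|---|---|---|---|---|
| $\mathsf O$ | $1$ | 0 | 0 | 0 | 0 | 0 |
| $\mathsf N$ | 0 | $1-f$ | 0 | 0 | $f/2$ | $f/2$ |
| $\mathsf C$ | 0 | 0 | $1-f$ | 0 | $f/2$ | $f/2$ |
| $\mathsf F,\mathsf E_\pm$ | 0 | 0 | $\frac13-f$ | $\frac23$ | $f/2$ | $f/2$ |

There are two exceptions when $t$ is the first step of a phase. The mode $\mathsf N$ is then always preceded by $\mathsf O$. In the last two rows, the outcome $\mathsf C$ is replaced by $\mathsf N$.

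**The display.** A sink is displayed as itself. The state $(\mathsf R,u)$ is displayed as $v_t=(c_t,u)$. The display of $(\mathsf W,u)$ depends on the mode.

| Mode | $\mathsf O$ | $\mathsf N$ | $\mathsf C$ | $\mathsf F,\mathsf E_\pm$ |
|---|---|---|---|---|
| $v_t$ | $(\mathsf W,u)$ | $(1,u)$ | $(c_t,u)$ | $(c_t,a)$ |

In the last column, the cell $a$ is drawn with fresh randomness from
$$G_{m_t}(u,a)\,\big(1+\zeta(m_{t-1})\psi(a)\big),\tag{6}$$
where
$$G_{\mathsf F}(u,a)=\tfrac12\mathbf 1[a_1=u_1,\ a_2=-u_2],\qquad G_{\mathsf E_\pm}(u,a)=\tfrac14\mathbf 1[a_2=\pm u_1].$$
Here $\zeta(\mathsf E_\pm)=\pm1$, $\zeta$ vanishes on the other modes, and $\zeta(m_0)=0$.

Expression (6) is a distribution because $a_3$ is uniform under each $G$. Since $\mathbb E[\zeta(m_{t-1})\mid m_t]=0$, averaging (6) over $m_{t-1}$ gives $G_{m_t}$.

### A.3 Observations and Hypothesis Classes

For a step $h$ after block $p$, let $d^p=s_h$ if $s_h\in\{\bot_1,\dots,\bot_p\}$, and let $d^p=*$ otherwise. This value is the same at all such steps.

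For $h$ in block $k$, define *views* $z_h^1,\dots,z_h^{2K}$ by
$$z_h^{2p-1}=\begin{cases}(v_h,s_h)&k<p,\\ v_h&k=p,\\ d^p&k>p,\end{cases}\qquad\quad z_h^{2p}=\begin{cases}(v_h,s_h)&k\le p,\\ d^p&k>p.\end{cases}$$
Each view determines the preceding one, and the last is $(v_h,s_h)$. At $h=1$, all views are constant. Let $R_h^i$ be the conditional law of $z_h^{i+1}$ given $z_h^i$ when $y$ is uniform.

A frame contains a complete $M$-ary tree with $2K$ levels, where the root is level 1. Each step $h$ has a *secret path* from the root to a leaf, shared by all trajectories. The nodes on this path carry the labels $z_h^1,\dots,z_h^{2K}$. Every other node at level $i+1$ independently draws its label from $R_h^i$, given its parent's label.

The class $\Phi_h$ consists of the maps that read the state at one leaf, together with their relabelings. The class $\mathcal G_h$ consists of the indicators that a given leaf carries a given state. Both are realizable, and
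$$\ln|\Phi|\le(2K-1)\ln M+N_s\ln N_s\le H^2.$$

It remains to make the exogenous state decodable. Let $e_h$ be a *tag* that is uniform on $[N^3]$, constant during the episode, and written in every frame. A fixed table $F$ assigns a complete sequence of colors and modes to each tag. Given the state and tag, the emission function looks up this noise, draws the display, and then draws the tree.

A member of the family is a choice of $F$ and of the secret paths.

## B Proofs

### B.1 Preliminary Note

Until Section B.5, each trajectory has its own independent colors and modes, drawn as in Section A.2. When we consider a single trajectory, $y$ is uniform. Put $\delta=T(3/4)^T$.

For finite random variables, define
$$\mathrm{dep}(S;Z\mid V)=\mathrm{TV}\big(P_{SZV},\,P_{ZV}P_{S\mid V}\big)=\mathbb E\,\mathrm{TV}\big(P_{S\mid Z,V},\,P_{S\mid V}\big).$$
This quantity is symmetric in $S$ and $Z$. We use two elementary facts.

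* **(D1)** For any kernel $G$, we have $\mathrm{dep}(S;Z\mid V)\le2\,\mathbb E\,\mathrm{TV}(P_{S\mid Z,V},G(V))$. This follows from the triangle inequality and convexity. It can be applied separately at each value of $V$, with $S$ and $Z$ in either order.
* **(D2)** Changing the joint law by $\theta$ in total variation changes $\mathrm{dep}$ by at most $4\theta$. Indeed, replacing $P_{S\mid V}$ changes the product law by at most $2\theta$, and replacing $P_{ZV}$ changes it by at most $\theta$.

### B.2 Lemmas on the Latent Process

The *neutral law* of a block starts at $(\mathsf R,u)$ with probability $r_1/(8\kappa)$ and at $(\mathsf W,u)$ with probability $w_1/(8\kappa)$, independently of $y$.

**Lemma B.1.** *Under the neutral law, $s_t$ is independent of $y$, and its cell is uniform within each lane. Given $y$:*

* *the predecessor of $(\mathsf R,u')$ is $(\mathsf R,u)$ with probability $q(u,u')$;*
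* *the predecessor of $(\mathsf W,u')$ is $(\mathsf R,u)$ with probability $\frac14q^+(u,u')$, and $(\mathsf W,u)$ with probability $\frac34q(u,u')$.*

*In the full process, trajectories that have not been absorbed enter every block after the first with the neutral law. The first block's entry law is at most twice the neutral one, and its marginals are neutral for $t\ge2$. Under either agent, $s_H$ is a working state with probability at least $e^{-2}$.*

*Proof.* Recall that $q$ and $q^+$ sum to one over $u$. By induction, each reserve state has neutral probability $(1-1/H)^{t-1}r_t/(8\kappa)$, and each working state has the same expression with $w_t$ in place of $r_t$. Bayes' rule gives the predecessor laws.

The perturbation in (4) is odd in $u'_3$, which the next transition ignores. It therefore disappears from the marginals at $t=2$. At $t=L$ the bit $u_3$ is uniform, so (4) averages to the neutral law. The final probability is
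$$\big[(1-1/H)^{L-1}w_L/\kappa\big]^K\ge(1-1/H)^{H-1}(1+L/H)^{-K}\ge e^{-2}.\qquad\square$$

**Lemma B.2.** *Part 1 of Theorem 3.2 holds.*

*Proof.* Every transition probability has the form $\bar p(1+y\lambda)$ with $|\lambda|\le1/4$. We claim that distinct successors of a state have values of $\lambda$ at least $\gamma\epsilon/4$ apart.

For successors in the same lane, this follows from the spacing of $\psi$. For successors in different lanes, it follows from $(1+3f)(1-\epsilon)-(1+\epsilon)\ge\epsilon$. The sink's value has sign $-u_1$, while the other values have sign $u_1$ and magnitude at least $\gamma/2$. The values in (4) are at least $\gamma/4$ apart. This proves the claim.

The derivative of $\ln\frac{1+\lambda}{1-\lambda}$ is at least 2. Hence the expected counts satisfy (2) with gap $\gamma\epsilon/2$. By Lemma B.1 and its proof, each possible transition occurs with probability $\Omega(H^{-2})$ under each agent, and the two probabilities differ by a factor of less than 2.

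For $n\ge H^6$, a Chernoff bound and a union bound put all counts within relative error $\gamma\epsilon/32$ of their means, except with probability $O(H^2)e^{-\Omega(H^2/T^2)}$. This gives (1). It also gives (2) with gap $\gamma\epsilon/4=1/(1024HT)\ge H^{-2}$. $\square$

### B.3 Lemmas on the Displays

Under the neutral law, let $\Gamma_t(y,v)$ be the law of $v_{1:t-1}$ given $y$, given that $s_t$ is a reserve state, and given $v_t=v$. For $v=(c,a')$, it has a recursive description:

1. Draw $c_{t-1}$ from its law given $c_t=c$.
2. Independently draw a cell $a\sim q(\cdot,a')$, and set $v_{t-1}=(c_{t-1},a)$.
3. Continue with $\Gamma_{t-1}(y,v_{t-1})$.

A *configuration* is a positive-probability value of $(y,s_t,m_t,v_t)$ in which $s_t$ is a working state and $m_t\ne\mathsf O$. Its *error* is the total variation distance between the conditional law of $v_{1:t-1}$ and $\Gamma_t(y,v_t)$. Let $\Delta'_t$ be the largest error with $m_t=\mathsf N$, and let $\Delta_t$ be the largest error in the other modes. An empty maximum is zero.

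**Lemma B.3.** *If $t$ is the $j$-th step of phase $p$, then*
$$\Delta_t\le2(p-1)\rho^T,\qquad \Delta'_t\le\rho^{\,j-1}+2(p-1)\rho^T.$$

*Proof.* We first record two identities. For all cells $a,u'$,
$$\tfrac14q^+(a,u')+\tfrac{3f}4\cdot\tfrac18=(1-\rho)\,q(a,u'),\tag{7}$$
because $1-\rho=(1+3f)/4$.

Next, put $q_m(a)=\sum_uq(u,u')G_m(u,a)$. Direct summation gives
$$8q_{\mathsf F}(a)=1+y\gamma\big(a_1-\epsilon a_2\psi(u')\big),\qquad 8q_{\mathsf E_\pm}(a)=1\pm y\gamma a_2.$$
Consequently, for every cell $a'$,
$$\tfrac14q^+(a,u')+\tfrac34\Big[(\tfrac13-f)\,q(a,u')+\tfrac23q_{\mathsf F}(a)+\tfrac f2\sum_\pm\big(1\pm\psi(a')\big)q_{\mathsf E_\pm}(a)\Big]=q(a,a').\tag{8}$$
To check this, multiply by 8. The first two terms sum to $\frac12-\frac{3f}4+\frac12yg(a,u')$. Adding the flip term cancels $\psi(u')$ and leaves $1-\frac{3f}4+y\gamma a_1$. The erase terms add $\frac{3f}4(1+y\gamma a_2\psi(a'))$, and $\frac{3f}4=\epsilon$.

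Now fix a configuration at time $t>1$, with true cell $u'$. We sample its past by first drawing $(s_{t-1},m_{t-1},v_{t-1})$. The state $s_{t-1}$ has the law in Lemma B.1, independently of $m_{t-1}$.

If $s_{t-1}$ is a reserve state, the remaining history has law $\Gamma_{t-1}(y,v_{t-1})$ exactly. Otherwise, it has its conditional law given $(y,s_{t-1},m_{t-1},v_{t-1})$. This follows from the Markov property of the states, modes and colors. The only point to check is $m_{t-1}=\mathsf N$, where the display omits $c_{t-1}$. In that case either $m_t=\mathsf N$ or $t$ begins a phase, so $v_t$ carries no information about the earlier colors.

The error at time $t$ is therefore at most the error in the law of $v_{t-1}$, plus the expected error of the preceding configuration. There are three cases.

*Case 1: $j>1$ and $m_t\ne\mathsf N$.* The displays at times $t$ and $t-1$ both show the actual colors, which are independent of the cells.

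If $m_t=\mathsf C$, the previous displayed cell has law $\rho\,q(\cdot,u')$ plus the left side of (7). This equals $q(\cdot,u')$, as required.

If $m_t\in\{\mathsf F,\mathsf E_\pm\}$ and the current displayed cell is $a'$, then (6) changes the conditional probability of $m_{t-1}=\mathsf E_\pm$ to $\frac f2(1\pm\psi(a'))$. The other mode probabilities are unchanged. By (8), the previous displayed cell has law $q(\cdot,a')$.

In both situations $v_{t-1}$ has exactly the required law, and $m_{t-1}\notin\{\mathsf O,\mathsf N\}$. Thus $\Delta_t\le\Delta_{t-1}$.

*Case 2: $j=1$ and $m_t\ne\mathsf N$.* The calculation is the same, except that a preceding $\mathsf C$ becomes $\mathsf N$. This changes $v_{t-1}$ only if $c_{t-1}=0$, which has conditional probability $1-b_{3T}\le\rho^T$. Thus
$$\Delta_t\le\rho^T+\max(\Delta_{t-1},\Delta'_{t-1}).$$

*Case 3: $j>1$ and $m_t=\mathsf N$.* With probability $\rho$, the predecessor is a working state in mode $\mathsf N$. It then shows color 1 and a cell with law $q(\cdot,u')$. Otherwise it shows the unconditioned color $c_{t-1}$ and, by (7), an independent cell with that same law.

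The displayed color is therefore 1 with probability $\rho+(1-\rho)b_{j-1}$. By (5), this equals $\Pr(c_{t-1}=1\mid c_t=1)$. So $v_{t-1}$ again has exactly the required law, and
$$\Delta'_t\le\rho\,\Delta'_{t-1}+(1-\rho)\Delta_{t-1}.$$

We have $\Delta_1=0$, and trivially $\Delta'_t\le1$ at the start of each phase. The lemma follows by induction, using $\rho^{3T-1}\le\rho^T$ at phase boundaries. $\square$

We can now prove the precise form of (3).

**Lemma B.4.** *Fix a block and a local time $t$ in the full process. Let $Z$ consist of $y$, the displays $v_{1:t-1}$, and all states and displays of earlier blocks. Then $\mathrm{dep}(s_t;Z\mid v_t)=O(\delta)$.*

*Proof.* We first show that $\mathrm{dep}(s_t;(y,v_{1:t-1})\mid v_t)=O(\delta)$ under the neutral law. Displays that name a state contribute zero. Consider a display $(c,a)$ at the $j$-th step of a phase.

* Suppose $c=0$ or $j>T$. The agent $y$ is uniform given $(s_t,m_t,v_t)$. By Lemma B.3, the law of $(y,v_{1:t-1})$ given $(s_t,v_t)$ is within $O(\delta)$ of a law that depends only on $v_t$. Now apply (D1).
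* Suppose $c=1$ and $j\le T$. Then $s_t=(\mathsf W,a)$ unless $c_t=1$. By (D1), these displays contribute at most $2b_T\le2\rho^T$ in total.

Next we add the block's first state $s_1$ to the history. Call a phase *settled* if its first mode is $\mathsf N$ or $\mathsf O$. All modes before a settled phase are $\mathsf O$. If phase $p+1$ is unsettled, then phase $p$ is settled with conditional probability at least
$$(\tfrac13-f)(1-f)^{3T-1}\ge(\tfrac13-f)\cdot\tfrac78\ge\tfrac14.$$
Phase 2 is therefore unsettled with probability at most $(3/4)^T$. Hence $\Pr(m_1\ne\mathsf O)\le(3/4)^T$. On the event $m_1=\mathsf O$, the state $s_1$ is a fixed function of $v_1$. By (D2),
$$\mathrm{dep}\big(s_t;(y,s_1,v_{1:t-1})\mid v_t\big)=O(\delta)$$
under the neutral law.

Finally, consider the full process. Trajectories absorbed before the block contribute zero. For the others, the block is independent of earlier blocks given $(y,s_1)$, and it has the same conditional law as in the neutral process. By Lemma B.1, the probability of each $(y,s_1)$ is at most twice its neutral probability. Apply (D1) with the neutral law of $s_t$ given $v_t$ as the kernel, and use convexity to drop $s_1$ from the conditioning. $\square$

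At the end of a block the mode is $\mathsf E_+$, and $G_{\mathsf E_+}(u,\cdot)$ depends only on $u_1$. Together with Lemma B.1, this gives:
$$\text{given }v_L\text{ and that }s_L=(\mathsf W,u)\text{ for some }u,\text{ the pair }(u_2,u_3)\text{ is uniform.}\tag{9}$$

Write $(i,h)$ for the visit to step $h$ in sweep $i$. For the analysis, we say that this visit *publishes* $z_h^i$. Let $Z_h^i$ consist of $y$ and all views published up to and including that visit.

**Lemma B.5.** *At every visit, $\mathrm{dep}(z_h^{i+1};Z_h^i\mid z_h^i)=O(\delta)$.*

*Proof.* Let $h$ lie in block $k$. We have $z_h^{i+1}=z_h^i$ except in two cases.

Suppose $i=2p-1$ and $k=p$. The published views consist of the earlier blocks, the displays of block $p$ up to $h$, and possibly $d^{p-1}$. The last is determined by the earlier blocks. Lemma B.4 applies.

Suppose $i=2p$ and $k>p$. The published views consist of the blocks before $p$, all displays of block $p$, and $d^p$. Apply Lemma B.4 at the last step of block $p$. At a cost of $O(\delta)$ in total variation, we may redraw that step's state from its law given its display, and then generate $d^p$ and the later blocks as usual.

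In this modified process, if $d^p\ne*$, then $d^p$ determines $(s_h,v_h)$. If $d^p=*$, then (9) makes $u_3$ uniform given $Z_h^i$. The entry law (4) is then neutral. By Lemma B.1, the law of $(s_h,v_h)$ does not depend on the rest of $Z_h^i$, including $y$. The modified process thus has zero dependence, and (D2) completes the proof. $\square$

### B.4 Simulating a Learner

Consider at most $3N$ independent trajectories with prescribed agents, and choose the secret paths independently and uniformly. Stack the trajectories' trees at step $h$ into one tree $X_h$ with vector labels.

Let $\xi_h^i$ consist of the vector of views $z_h^i$ and the first $i-1$ edges of the secret path. We regard $\xi_h^i$ as published at visit $(i,h)$. Put $D=2K$ and $\xi=(\xi_h^D)_h$.

**Lemma B.6.** *Let $\Pi$ be the transcript of a deterministic $K$-pass single-frame learner. The law $P$ of $(\xi,\Pi)$ is within*
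$$O\big(H^32^{-H/4}+H^2N\delta\big)$$
*in total variation of a law $\widetilde P$ under which $\xi$ has the same marginal and $\Pi$ is generated from $(\xi_h^{D-1})_h$ alone.*

*Proof.* Let $\mathcal D_h^l$ be the law of a tree whose first $l$ secret nodes are prescribed by $\xi_h^l$, and whose other nodes are all drawn from the decoy kernels. Given $\xi$, the real trees are independent with laws $\mathcal D_h^D$.

For a transcript $\Pi$, let $A_h^i$ be the set of trees that would produce its messages at visits $(1,h),\dots,(i,h)$, given the corresponding prefixes of $\Pi$. Write $a_h^{i,l}=\mathcal D_h^l(A_h^i)$, with $a_h^{0,l}=1$. Then
$$P(\Pi\mid\xi)=\prod_ha_h^{D-1,D}.$$

To define $\widetilde P$, at visit $(i,h)$ draw a fresh tree from $\mathcal D_h^i$ conditioned on $A_h^{i-1}$, and append the learner's message for that tree. Abort if the conditioning event has probability zero. Every prefix of this transcript uses only values that have already been published. For transcripts of positive probability without an abort,
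$$\widetilde P(\Pi\mid\xi)=\prod_h\prod_{i=1}^{D-1}\frac{a_h^{i,i}}{a_h^{i-1,i}},\qquad\text{so}\qquad \frac{P(\Pi\mid\xi)}{\widetilde P(\Pi\mid\xi)}=\prod_h\prod_{i=1}^{D-1}\frac{a_h^{i,i+1}}{a_h^{i,i}}.\tag{10}$$

Put $b=2^H$ and $\theta=2^{-H/4}$. Call a visit *good* if
$$a_h^{i,i}\ge\theta\,2^{-b}a_h^{i-1,i}\qquad\text{and}\qquad a_h^{i,i+1}\ge(1-\theta)\,a_h^{i,i}.$$
We bound the $\widetilde P$-probability that $(i,h)$ is the first visit that is not good.

If the earlier visits are good, there is no abort. There are $2^b$ possible messages, so the first inequality fails with probability at most $\theta$. If it holds, then
$$a_h^{i,i}\ge(\theta\,2^{-b-1})^i\ge2^{-2bD}.$$

Condition now on the published values and the transcript through this visit. These determine $A_h^i$ and $a_h^{i,i}$, and we need only consider values with $a_h^{i,i}\ge2^{-2bD}$. The next secret edge is uniform on $[M]$. By Lemma B.5 and independence of the trajectories, we may replace the next vector of views by a draw from the decoy kernel, at an expected cost of $O(N\delta)$ in total variation.

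Under $\mathcal D_h^i$, the $M$ children of the last prescribed node have independent labels with a common law $\mu$. Let $\mu_j$ be the law of child $j$'s label conditioned on $A_h^i$. Conditioning on $A_h^i$ has relative entropy $\ln(1/a_h^{i,i})$, so
$$\sum_{j=1}^M\mathrm{KL}(\mu_j\|\mu)\le\ln(1/a_h^{i,i})\le2bD.$$
If the next secret edge is $j$, Bayes' rule identifies $a_h^{i,i+1}/a_h^{i,i}$ with the density $d\mu_j/d\mu$ at the next vector of views. After the replacement, Pinsker's and Jensen's inequalities give
$$\mathbb E\left|\frac{a_h^{i,i+1}}{a_h^{i,i}}-1\right|=\frac1M\sum_j\|\mu_j-\mu\|_1\le\sqrt{\frac{4bD}M}=2\sqrt D\,\theta^2.$$
By Markov's inequality, $(i,h)$ is the first bad visit with probability at most $\theta+2\sqrt D\,\theta+O(N\delta)$.

There are at most $DH\le H^2$ visits. When all are good, the ratio in (10) is at least $1-H^2\theta$. Therefore
$$\mathrm{TV}(P,\widetilde P)\le\widetilde P(\text{some visit is not good})+H^2\theta,$$
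which gives the claim. $\square$

### B.5 Main Proof of Theorem 3.2

Part 1 is Lemma B.2. For Part 2, choose a random member of the family: the secret paths are uniform, and the entries of $F$ are independent draws of the noise in Section A.2.

Add $N$ independent test trajectories from agent $A$. Run the learner on its own $2n$ trajectories. Replace its last message by its encoder's outputs $\ell_1,\dots,\ell_N$ on the final test frames. These fit in $2^H$ bits, so the modified procedure is still a $K$-pass single-frame learner.

Let $s^{(i)}$ be the final state of test trajectory $i$. For a map $\sigma$ from labels to states, put
$$Y_\sigma=\frac1N\sum_{i=1}^N\mathbf 1[s^{(i)}\text{ is working}]\Big(\mathbf 1[\sigma(\ell_i)=s^{(i)}]-\frac14\Big).$$
Let $\mathcal E$ be the event that $\max_\sigma Y_\sigma\ge1/60$.

*An accurate encoder makes $\mathcal E$ likely.* Condition on the member and on an encoder of accuracy $1/2$. For the relabeling that witnesses this accuracy, Lemma B.1 gives $\mathbb EY_\sigma\ge e^{-2}/4>1/30$. By Hoeffding's inequality, $\mathcal E$ holds with probability $1-e^{-\Omega(N)}$.

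*The event $\mathcal E$ is unlikely.* The tags are all distinct except with probability $O(1/N)$. At this cost in total variation, we may give the trajectories independent noise that is also independent of their tags. We may then fix the tags and the learner's random coins, and apply Lemma B.6.

Under $\widetilde P$, the outputs $\ell_i$ use only published values; we set them arbitrarily after an abort. By Lemma B.5 at the last visit, we may redraw the states $s^{(i)}$ independently from their laws given their displays, at a further cost of $O(N\delta)$.

Condition on the published values and the outputs. The terms of $Y_\sigma$ are now independent, and by (9) each has mean at most zero. Hoeffding's inequality and a union bound over $\sigma$ give
$$\Pr(\mathcal E)\le N_s^{N_s}e^{-\Omega(N)}+O\big(1/N+H^32^{-H/4}+H^2N\delta\big).$$
Here $H\le2^{T/100}$ and $N\delta=O(T\cdot0.9^T)$, so the bound tends to zero as $T$ grows.

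For large $C$, the learner therefore has accuracy $1/2$ with probability at most $0.01$, on average over the family. Some member does at least as badly as the average. $\square$

**Remark B.7 (short frames).** For each step, tag and state, draw one tree in advance and give it a distinct, uniformly random $H$-bit name. Let the frame be the name alone, and let each encoder read a leaf of the named tree. The classes are now part of the random instance. When the tags are distinct, the observed names are independent of all latent variables and trees, so they can be treated as random coins. The proof thus also covers a learner that stores the entire raw dataset and reaches the classes only by training or evaluating on one timestep's observed frames at a time.

### B.6 Proof of Theorem 3.1

Let $s_1=1$ and $s_{h+1}=s_ha_h$, where the actions are independent signs with mean $y/2$. Let $e$ be uniform on $[0,1]$ and constant in time, and let $x_h=(s_h,e)$.

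Fix a large constant $C_0$. Let $h_0$ be the least $h$ with $\frac n4(2/3)^{H-h}\ge C_0$. For suitable $c$ and $C$, we have $10\le h_0\le H$. Put
$$\beta_h=\begin{cases}\frac14(2/3)^{H-h}&h\ge h_0,\\0&h<h_0,\end{cases}\qquad \chi_h=1-2\cdot\mathbf 1[e<\beta_h],$$
and take $\Phi_h=\mathcal G_h=\{\pm s_h,\ \pm\chi_hs_h\}$. Before step $h_0$, the algorithm's groups are necessarily correct.

Let $P$ be the law of the data. Let $P'$ be the law in which the action $a_{h_0-1}$ instead has mean $y\chi_{h_0}/2$. Then
$$\mathrm{KL}(P'\|P)=n\beta_{h_0}\ln3\le\tfrac32C_0\ln3.$$

For $h_0-1\le h<H$, let $\mathcal E_h$ be the following event: on each group $\{\chi_hs_h=j\}$, with $j=\pm1$, the unique loss minimizer is $j\chi_{h+1}s_{h+1}$. We bound its failure probability under $P'$.

Write a rival encoder as $j\chi s_{h+1}$, where $\chi\in\{1,-1,-\chi_{h+1}\}$. The two encoders disagree on a set $I$ of noise values, which is one of
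$$[0,\beta_{h+1}),\qquad[\beta_{h+1},1],\qquad[0,1].$$
In particular, $|I|\ge\beta_{h+1}$. The rival has strictly greater balanced loss if, for each agent separately, the sum over its trajectories of
$$U=y\,a_h\,\chi_h\chi_{h+1}\,\mathbf 1[\chi_hs_h=j]\,\mathbf 1[e\in I]$$
is positive.

Given $(y,e,s_h)$, the mean of $ya_h\chi_h\chi_{h+1}$ under $P'$ is $1/2$, except when $h\ge h_0$ and $e\in[\beta_h,\beta_{h+1})$, where it is $-1/2$. This exceptional interval makes up at most a third of $I$. Also $|\mathbb E[s_h\mid y,e]|=2^{-(h-1)}$, so the conditional probability of each group lies in $[0.49,0.51]$. Hence
$$\mathbb EU\ge\tfrac12\big(0.49\cdot\tfrac23-0.51\cdot\tfrac13\big)|I|\ge|I|/13,\qquad \mathbb EU^2\le|I|.$$

Apply Bernstein's inequality, with a union bound over two agents, two groups and three rivals. This gives $P'(\mathcal E_h^c)\le12e^{-\Omega(n\beta_{h+1})}$. The quantities $n\beta_{h+1}$ start at $C_0$ or more and grow geometrically. For large $C_0$, the event $\mathcal E=\bigcap_h\mathcal E_h$ therefore has $P'(\mathcal E)\ge1/2$.

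Data processing for relative entropy gives
$$P'(\mathcal E)\ln\frac1{P(\mathcal E)}\le\mathrm{KL}(P'\|P)+\ln2.$$
So $P(\mathcal E)$ is at least a positive absolute constant.

On $\mathcal E$, induction shows that the algorithm's groups at every step are the level sets of $\chi_hs_h$. Ideal merging preserves this description, because $\beta_h\le1/4$ makes $\chi_hs_h$ the most likely state of each piece. The final encoder is wrong exactly when $e<1/4$.

Finally, under $P$ each possible transition has probability at least $1/16$ for each agent, and the population gap in (2) is $2\ln3$. Conditions (1) and (2) therefore hold with absolute constants, except with probability $O(He^{-\Omega(n)})$. For $n\ge C\ln H$ and large $C$, this is at most $P(\mathcal E)/2$. $\square$
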